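# The price of stopping without validation in degenerate scenario optimization

Claude

*Autonomous unpublished manuscript*

**Abstract—** Incremental scenario optimization collects data until the risk of the current solution can be certified to be at most $\epsilon$ with confidence $1-\beta$. In non-degenerate problems the complexity of the solution provides the certificate, and no data have to be set aside for validation. We show that, in the worst case over degenerate convex programs, no function of the data can play this role. We consider schemes that are guaranteed for every distribution and that leave at most the last $h$ scenarios out of the returned solution. They are run on problems whose risk, with a fixed high probability, never exceeds a value $v<\epsilon$. For $\beta\to0$, and with no restriction on the dimension, we find the exact exponent of the worst-case median sample size as a function of $h/\ln(1/\beta)$. With $h=0$, the sample size is $\beta^{-\rho+o(1)}$, where $\rho=\ln(1-v)/\ln(1-\epsilon)$, already for linear programs of dimension polynomial in $1/\beta$. It drops to $O(\ln(1/\beta))$ when $h$ crosses an explicit threshold. For $v\le\epsilon/2$ and $\epsilon\le1/3$, a polynomial lower bound persists even on problems whose risk exceeds $v$ with probability far smaller than $\beta$.

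## I. Introduction

A scenario program turns a sample of observations into a decision by solving

$$\min_{x\in\mathcal X}\ c(x)\qquad\text{subject to: } x\in\bigcap_{i=1,\dots,n}\mathcal X_{\delta_i}.\tag{1}$$

The cost $c$, the domain $\mathcal X\subseteq\mathbb R^d$ and the sets $\mathcal X_\delta$, $\delta\in\Delta$, are convex and known. Together they form the *program*. The scenarios $\delta_1,\delta_2,\dots$ are independent draws from an unknown probability $\mathbb P$. The solution is denoted by $x_n^*$.

*Definition 1 (risk):* The risk of $x\in\mathcal X$ is $V(x)=\mathbb P\{\delta:x\notin\mathcal X_\delta\}$. □

The bound

$$\mathbb P^n\{V(x_n^*)>\epsilon\}\le\sum_{i=0}^{d-1}\binom ni\epsilon^i(1-\epsilon)^{n-i}\tag{2}$$

of [1] prescribes a sample size of order $(d+\ln(1/\beta))/\epsilon$ for risk $\epsilon$ and confidence $1-\beta$. When $d$ is large, this can be far more than the problem at hand requires.

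Garatti and Campi [2] therefore proposed to enlarge the sample progressively, and to stop when the *complexity* $s_n^*$ is small relative to $n$; see also [3]. The complexity is the size of a smallest subsample that yields $x_n^*$. Earlier sequential schemes [4], [5] spend part of the data on validation, whereas the scheme of [2] uses every scenario for design. Its efficiency rests on the close link between risk and complexity that holds under a non-degeneracy assumption [6], [7].

Only one side of this link survives degeneracy. A small complexity still certifies a small risk [8], [9], and the incremental scheme has been adapted to some non-convex problems [10]. However, the complexity can now be large while the risk is small, and the scheme then keeps collecting data it does not need. Is this a defect of the complexity, which a better observable would remove? Or does efficient stopping without validation really depend on non-degeneracy?

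### A. Paper contribution

We show that, in the worst case, no observable restores the efficiency of the non-degenerate setting. The lower bounds apply to every termination condition that is guaranteed for all $\mathbb P$. The condition may be randomized and tailored to the program, and it may perform arbitrary computations on the data, including any form of cross-validation. The returned decision is required to be the solution obtained from all the scenarios except at most the last $h$.

The problems we consider are easy, in that their risk stays below $v<\epsilon$ with high probability. Under non-degeneracy, $O(\ln(1/\beta))$ scenarios then suffice with $h=0$. Without it, the worst case is as follows.

1. For $h\approx\eta\ln(1/\beta)$, the optimal sample size is $\beta^{-\gamma(\eta)+o(1)}$ for an explicit function $\gamma$ (Theorem 1).
2. For $h=0$, this exponent is attained in dimension at most $\beta^{-5}$ (Theorem 2).
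3. For $v\le\epsilon/2$ and $\epsilon\le 1/3$, polynomially many scenarios are needed even on problems where stopping at an arbitrary time would have met the specifications (Theorem 3).
4. When the risk decays like $k/n$ and $k$ lies in a specified range, stopping without validation multiplies the sample size $k/\epsilon$ by $\ln(1/\beta)/\ln k$, up to a factor $O(\ln\ln(1/\beta))$ (Theorem 4).

The closest negative results we know of are those of [11], which rule out uniformly tight generalization bounds at a given sample size in overparameterized settings. A sequential scheme can escape an obstruction at one sample size by waiting. Here the obstruction has to persist over a long range of sample sizes, throughout which the solution is good.

Several tools are borrowed. Accepting a candidate after a long run without violations goes back to [12] in learning and appears in [13] in robust control. The advantage of validation over this test in online-to-batch conversions is due to [14]. The function $\gamma$ is a variant of Hoeffding's trade-off between error exponents [15]. Balancing the number of poor candidates against their survival probability is familiar from [16]. Theorems 3 and 4 use priors with matching moments, as in [17], [18].

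### B. Structure of the paper

Section II defines the schemes under study, and Section III states the results. Section IV contains the proofs. A numerical illustration is given in Section V and conclusions are drawn in Section VI.

## II. Incremental schemes with a validation budget

All programs are required to satisfy the following condition.

*Assumption 1 (existence and uniqueness):* For every $n\ge0$ and every sample, (1) has a unique solution, possibly after a fixed convex tie-break rule is applied. □

Consequently, adding scenarios that the current solution satisfies does not change the solution. The next condition is the one whose role we investigate. It is not in force unless stated.

*Assumption 2 (non-degeneracy):* For every $n$, with probability 1, the constraints whose individual removal changes $x_n^*$ suffice by themselves to yield $x_n^*$. □

*Definition 2 (scheme):* A *scheme with validation budget $h$* observes the scenarios one at a time and may use an independent random seed. At a stopping time $\tau\le\infty$ it selects an index $\hat n\geq 0$ with $\tau-h\le\hat n\le\tau$, and returns $x^*=x^*_{\hat n}$. A scheme with $h=0$ is a *stopping rule*. A scheme is *guaranteed* for a program if, for every $\mathbb P$ on $\Delta$,

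$$\mathbb P^\infty\{\tau<\infty\text{ and }V(x^*)>\epsilon\}\le\beta.$$

Here $\mathbb P^\infty$ also accounts for the seed. □

The algorithm of [2] is a stopping rule. Allowing $\tau=\infty$ strengthens the lower bounds. Termination can always be forced at the sample size given by (2), at the cost of doubling $\beta$.

*Definition 3 (safe distribution):* $\mathbb P$ is *$(v,\alpha)$-safe* if

$$\mathbb P^\infty\{V(x_n^*)\le v\text{ for all }n\ge0\}\ge1-\alpha.\qquad\square$$

When $\mathbb P$ is safe and $v<\epsilon$, a good solution is available from the start. The value of $\tau$ then measures only the cost of certification.

Throughout the paper we write

$$B=\ln\frac1\beta,\qquad \rho=\frac{\ln(1-v)}{\ln(1-\epsilon)},\qquad K(q,p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}.$$

The following benchmark is a consequence of the known theory [6]–[8]. A short proof is included for completeness.

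*Proposition 1:* Let $0<v<\epsilon<1$ and $\beta\le1/2$. There is a constant $C=C(v,\epsilon)$ such that stopping at the first $n\ge CB$ with $s_n^*\le n(v+\epsilon)/2$ is guaranteed for every program. If $\mathbb P$ is $(v,\alpha)$-safe and Assumption 2 holds, this rule stops at $n=\lceil CB\rceil$ with probability at least $1-\alpha-\beta$. □

Without Assumption 2, the following scheme turns out to have the optimal exponent.

*Algorithm 1 (test and audit):* input := integers $\ell,h,r$ and $q\in[0,v]$; output := $x^*$.

0. Set $n:=0$.
1. Set $z:=x_n^*$ and collect $\ell+h$ new scenarios.
2. IF $z$ satisfies the first $\ell$ of them and violates at most $qh$ of the other $h$, THEN halt and RETURN $x^*:=z$.
3. Collect $r$ more scenarios. IF $z$ violates more than $r(v+\epsilon)/2$ of them, THEN give up ($\tau=\infty$). ELSE set $n:=n+\ell+h+r$ and GOTO step 1. □

When the algorithm halts, $z=x^*_{n+\ell}$. Its validation budget is therefore $h$.

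## III. The number of scenarios required to stop

For given $v,\epsilon,\alpha$, let $\mathcal N(\beta,h)$ be the smallest positive integer $N$ with the following property. Every program, of any dimension, admits a guaranteed scheme with budget $h$ such that

$$\mathbb P^\infty\{\tau\le N\}\ge\tfrac12\quad\text{for every }(v,\alpha)\text{-safe }\mathbb P.$$

*Theorem 1:* Fix $0<v<\epsilon<1$, $\alpha\in(0,1/4]$ and $\eta\ge0$, and let $h=\lfloor\eta B\rfloor$. As $\beta\to0$,

$$\mathcal N(\beta,h)=\beta^{-\gamma(\eta)+o(1)},\qquad\gamma(\eta)=\min_{0\le q\le v}\Big\{\eta K(q,v)+\rho\,\big[1-\eta K(q,\epsilon)\big]^+\Big\}.\tag{3}$$

In particular, $\gamma(0)=\rho$, and $\gamma(\eta)>0$ for $\eta<1/K(v,\epsilon)$. If instead $\eta>1/K(v,\epsilon)$, then $\mathcal N(\beta,h)\le h$ for all small $\beta$. □

To first order, $B/K(v,\epsilon)$ is the number of fresh scenarios needed to validate a single fixed decision of risk $v$. Theorem 1 says that, in the worst case, giving up any fixed fraction of these scenarios costs a number of design scenarios that is polynomial in $1/\beta$.

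The programs used for Theorem 1 have dimension exponential in the sample size. By (2), any program that forces a polynomial sample size must have dimension at least polynomial in $1/\beta$. For stopping rules, a polynomial dimension is also enough.

*Theorem 2:* Fix $0<v<\epsilon<1$, $\alpha\in(0,1/4]$ and $g\in(0,\rho)$. For all small $\beta$, there is a linear program with $d\le\beta^{-5}$ variables and one inequality per scenario that has the following property. For every guaranteed stopping rule, some $(v,\alpha)$-safe $\mathbb P$ gives $\mathbb P^\infty\{\tau>\beta^{-g}\}>1/2$. □

So far $\alpha$ is larger than $\beta$, so one might attribute the delay to a real, if small, chance of meeting a poor solution. The next result excludes this explanation.

*Theorem 3:* Let $L\ge2$ and $\gamma_L=1/(100L\ln(33L))$. There is $\beta_L>0$ such that, for $\beta\le\beta_L$, $\epsilon\le1/3$, $v=\epsilon/L$ and $\alpha=\exp(-\beta^{-\gamma_L})$,

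$$\mathcal N(\beta,h)>\frac{\beta^{-\gamma_L}}{\epsilon}\qquad\text{whenever}\qquad h\le\frac{B}{100\,\epsilon\ln(33L)}.\qquad\square$$

On the problems of Theorem 3, stopping at any time would have been correct with confidence much higher than $1-\beta$. The scheme waits only because the data cannot reveal this.

Finally, [2] observes that knowing the complexity beforehand brings only a moderate advantage. To examine the corresponding statement for general problems, say that $\mathbb P$ has *rate $k$* if

$$\mathbb P^\infty\{V(x_n^*)\le k/n\text{ for all }n\ge1\}\ge1-\beta.$$

A user who knows $k$ can stop after $\lceil k/\epsilon\rceil$ scenarios.

*Theorem 4:* There are absolute constants $C,\beta_0>0$ such that the following holds for $\beta\le\beta_0$, $\epsilon\le1/3$, $k\ge16B$ and $\ln k\le B/(600\ln B)$.

(a) There is a linear program on which, for every guaranteed stopping rule, some $\mathbb P$ of rate $k$ gives

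$$\mathbb P^\infty\Big\{\tau>\frac{kB}{C\epsilon\ln k\,\ln B}\Big\}>\frac12 .$$

(b) There is a guaranteed stopping rule with $\mathbb P^\infty\{\tau\le CkB/(\epsilon\ln k)\}\ge1/2$ for every program and every $\mathbb P$ of rate $k$.

(c) There is a guaranteed scheme with budget at most $CB/\epsilon$ and with $\mathbb P^\infty\{\tau\le Ck/\epsilon\}\ge1/2$ for every program and every $\mathbb P$ of rate $k$.

The schemes in (b) and (c) do not depend on $k$. □

For $k=16B$, the requirement that all scenarios be used for design thus raises the worst-case sample size from $O(k/\epsilon)$ to $k^2/\epsilon$, up to logarithmic factors in $k$.

## IV. Proofs

### A. Catalogue programs

Consider a list of $H+1$ *designs*, ordered by cost. A scenario $\delta\in\{0,1\}^H$ records which of the first $H$ designs *fail*, and the others *pass*. The last design always passes. The *catalogue program* minimizes $\sum_j jx_j$ over the unit simplex of $\mathbb R^{H+1}$, with

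$$\mathcal X_\delta=\Big\{x:\sum_{j\le H}\delta^{(j)}x_j\le0\Big\}.$$

Its unique solution is the vertex of the first design that has passed all scenarios. The risk of this vertex is the failure probability of the design. The same problem can be read as a non-convex program in one integer variable.

The first $H$ designs will be grouped into blocks with *levels* $b=0,\dots,J$, listed by nondecreasing level. A design of level $b$ is a *candidate* if it passes the first $b$ scenarios. We repeatedly use the following observation.

**(O)** Suppose that every level has a candidate. For $n\le J$, the solution $x_n^*$ is then a candidate of level at most $n$. For $n>J$, it is a candidate or the last design.

Indeed, a candidate of level $n$ is feasible at time $n$, and any feasible design of level $b\le n$ is a candidate.

In each lower bound, $\mathbb P$ is drawn at random from a finite family, and $\Pr$ denotes the joint law of $\mathbb P$ and all other variables. A guaranteed scheme satisfies $\Pr\{\tau<\infty,\ V(x^*)>\epsilon\}\le\beta$.

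*Lemma 1:* If $\Pr\{\tau\le N\}\le1/5$ and $\Pr(E^c)\le\alpha/2$, then for some $\mathbb P$ in the family the event $\{\tau\le N\}$ has probability less than $1/2$ and $E$ has probability at least $1-\alpha$. □

*Proof:* By Markov's inequality, the two requirements fail on sets of distributions of prior probability at most $2/5$ and $1/2$, respectively. ■

### B. Proof of Proposition 1

Put $q=(v+\epsilon)/2$. Delete each of the $n$ scenarios independently with probability $u$. If $s_n^*\le qn$, a fixed smallest subsample yielding $x_n^*$ is retained with probability at least $(1-u)^{qn}$. In that case the retained scenarios yield $x_n^*$, which satisfies all the deleted ones.

On the other hand, the probability that the solution of the retained scenarios has risk above $\epsilon$ and satisfies all the deleted ones is at most $(1-u\epsilon)^n$. Hence

$$\mathbb P^n\{s_n^*\le qn,\ V(x_n^*)>\epsilon\}\le\big[(1-u\epsilon)(1-u)^{-q}\big]^n.$$

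The bracket is less than 1 for small $u$. Summing over $n\ge CB$, with $C$ large, proves the guarantee.

Under Assumption 2, it is shown in the proof of [6, Theorem 1] that there are measures $F_i$, independent of $n$, such that for $n\ge i$

$$\mathbb P^n\{s_n^*=i,\ V(x_n^*)\in dy\}=\binom ni(1-y)^{n-i}F_i(dy).$$

Choose $u>0$ with $q/(1+u)>v$, and let $n'=\lfloor(1+u)n\rfloor$. For $qn<i\le n$ and $y\le v$, replacing $n$ by $n'$ multiplies the right-hand side by

$$\prod_{j=n+1}^{n'}\frac{1-y}{1-i/j}\ge\Big(\frac{1-v}{1-q/(1+u)}\Big)^{n'-n}.$$

The total mass at $n'$ is 1, so $\mathbb P^n\{s_n^*>qn,\ V(x_n^*)\le v\}$ decays exponentially in $n$. It is at most $\beta$ at $n=\lceil CB\rceil$ if $C$ is large. ■

### C. Proof of Theorem 1

The stated properties of $\gamma$ follow from (3), since the expression in braces vanishes only if $q=v$ and $\eta K(v,\epsilon)\ge1$. Write $a=-\ln(1-v)$ and $A=-\ln(1-\epsilon)$, so that $\rho=a/A<1$.

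*Upper bound.* Let $q$ attain the minimum in (3), and fix $\kappa\in(0,1/2)$. Run Algorithm 1 with

$$\ell=\Big\lceil\frac BA\big([1-\eta K(q,\epsilon)]^++\kappa\big)\Big\rceil,\qquad r=\Big\lceil\frac{4B}{(\epsilon-v)^2}\Big\rceil.$$

Consider an iteration with $V(z)>\epsilon$, and condition on the past. By the Chernoff bound, $z$ is returned with probability at most $e^{-A\ell-hK(q,\epsilon)}=O(\beta^{1+\kappa})$. By Hoeffding's inequality, another iteration follows with probability at most $\beta^2$. For small $\beta$, the expected number of iterations with $V(z)>\epsilon$ is therefore at most 2, and the algorithm is guaranteed.

In an iteration with $V(z)\le v$, the algorithm gives up with probability at most $\beta^2$. For small $\beta$, it returns $z$ with probability at least

$$e^{-a\ell}\,\mathrm{Prob}\{\mathrm{Bin}(h,v)\le qh\}=e^{-a\ell-hK(q,v)-o(B)}\ge\beta^{\gamma(\eta)+\kappa}.$$

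Let $I=\lceil\beta^{-\gamma(\eta)-2\kappa}\rceil$. If $\mathbb P$ is safe, the probability of not halting within $I$ iterations is at most

$$\alpha+I\beta^2+(1-\beta^{\gamma(\eta)+\kappa})^I=\alpha+o(1),$$

where we used $\gamma(\eta)\le\rho<1$. Each iteration uses $O(B)$ scenarios and $\kappa$ is arbitrary. This proves the upper bound in (3).

If $\eta K(v,\epsilon)>1$, choose $q\in(v,\epsilon)$ with $\eta K(q,\epsilon)>1$. Return $x_0^*$ if it violates at most $qh$ of the first $h$ scenarios, and give up otherwise. For small $\beta$ this scheme is guaranteed, by the Chernoff bound. A safe $\mathbb P$ has $V(x_0^*)\le v$, so the scheme halts at time $h$ with probability tending to 1, uniformly over safe $\mathbb P$.

*Lower bound.* Assume $\gamma(\eta)>0$ and fix $g\in(0,\gamma(\eta))$. A tilde denotes a quantity computed with $\tilde\epsilon$ in place of $\epsilon$. By continuity, we can choose $\tilde\epsilon\in(\epsilon,1)$ with $\tilde\gamma(\eta)>g$. Set

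$$J=\lceil\beta^{-g}\rceil,\qquad p=\frac{\alpha}{4(J+1)},\qquad\Lambda=\ln\frac1p .$$

The catalogue has $H_b=\lceil\Lambda e^{ab}+pe^{\tilde Ab}\rceil$ designs of level $b$. Each is independently declared *bad* with probability $pe^{\tilde Ab}/H_b$, and *good* otherwise. Given these types, $\mathbb P$ makes the designs fail independently, with probability $\tilde\epsilon$ if bad and $v$ if good.

At each level, the expected number of bad candidates is $p$, and that of good candidates lies in $[\Lambda,\Lambda+1]$. Let $E$ be the event that every level has a good candidate and no bad one. By independence of the designs,

$$\Pr(E^c)\le(J+1)(e^{-\Lambda}+p)=\alpha/2.$$

By (O), on $E$ all solutions have risk at most $v$.

Take any guaranteed scheme. For $\ell\ge0$ and $0\le f\le h$, let $F=F(b,\ell,f)$ be the event that:

- $\tau\le J$;
- the returned design has level $b$, and $\hat n=b+\ell$;
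- this design fails exactly $f$ of the scenarios $\hat n+1,\dots,\hat n+h$.

These events are disjoint. On $E\cap\{\tau\le J\}$, one of them occurs and the returned design is good. Define $q=\min\{f/h,v\}$, with $q=0$ if $h=0$, and

$$G=a\ell+hK(q,v),\qquad W=\tilde A\ell+hK(q,\tilde\epsilon).$$

Bounding the probability by the expected number of good designs with the required record gives

$$\Pr\{F,\ x^*\text{ good}\}\le(\Lambda+1)e^{-G}.\tag{4}$$

Since $\tau\le\hat n+h$, the seed and the first $b+\ell+h$ scenarios determine whether $F$ occurs and which design is returned. Given these data, the posterior type of a design depends only on its own record. The odds that the returned design is good rather than bad are thus at most

$$\frac{\Lambda+1}{p}\,e^{(\tilde A-a)\ell}\Big(\frac v{\tilde\epsilon}\Big)^f\Big(\frac{1-v}{1-\tilde\epsilon}\Big)^{h-f}.$$

This expression decreases in $f$, and $f\ge qh$. Therefore

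$$\Pr\{F,\ x^*\text{ good}\}\le\frac{\Lambda+1}p\,e^{W-G}\,\Pr\{F,\ x^*\text{ bad}\}.\tag{5}$$

Let $\Gamma=B\tilde\gamma(h/B)=(\tilde\gamma(\eta)+o(1))B$. Since $a\ell=\tilde\rho\tilde A\ell$,

$$G+\tilde\rho\,[B-W]^+\ \ge\ hK(q,v)+\tilde\rho\,[B-hK(q,\tilde\epsilon)]^+\ \ge\ \Gamma.\tag{6}$$

It follows that $G\ge\Gamma$ or $W-G\le B-\Gamma$. Otherwise we would have $\Gamma-G>0$ and $[B-W]^+\le\Gamma-G$, which contradicts (6) because $\tilde\rho<1$.

For the triples with $G\ge\Gamma$ we use (4), summing a geometric series of ratio $1-v$ over $\ell$. For the others we use (5), and the probabilities on its right-hand side add up to at most $\beta$. Hence

$$\Pr\{\tau\le J\}\le\frac\alpha2+(\Lambda+1)e^{-\Gamma}\Big(\frac{(J+1)(h+1)}v+\frac1p\Big)=\frac\alpha2+o(1).$$

This is at most $1/5$ for small $\beta$, and Lemma 1 gives $\mathcal N(\beta,h)>J$. ■

### D. Proof of Theorem 2

Choose rational numbers $u_1\in(0,v]$ and $u_2\in(0,1)$ such that, with $a_i=-\ln(1-u_i)$,

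$$(1-u_1)(1-u_2)<1-\epsilon,\qquad\frac{a_1}{a_1+a_2}>g.$$

This is possible because $g<\rho$. Set

$$J=\lceil\beta^{-g}\rceil,\qquad\Lambda=\lceil B^2\rceil,\qquad p=\frac1{JB^3},\qquad w=\Big\lceil\frac{\ln(1/p)}{a_1}\Big\rceil.$$

Let $D$ be the least integer $D\ge J^4$ for which $u_1D$ and $u_2D$ are integers.

*The program.* There are $\Lambda$ blocks at each level $b=0,\dots,J$. Each block has two private copies of $\{1,\dots,D\}$ and two lists of sets:

- $\lceil e^{a_1b}\rceil$ *timers*, which are subsets of the first copy of size $u_1D$;
- $M_b=\lceil pe^{a_2b}\rceil$ *keys*, which are subsets of the second copy of size $u_2D$.

A design is a timer together with a key of the same block. It is represented by the vector consisting of its position in the catalogue and the indicator of the union of its two sets. The last design has the empty set. Let $\mathcal X$ be the convex hull of these vectors, and let the cost be the first coordinate. For small $\beta$, the dimension is

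$$1+2D(J+1)\Lambda=\beta^{-5g+o(1)}\le\beta^{-5}.$$

A scenario picks one element from every copy and requires the corresponding coordinates to have sum at most 0. A set *survives* as long as none of its elements has been picked. Since all coordinates are nonnegative, the solution is the first design whose two sets survive. Thus (O) applies.

*The distribution.* Independently for each block, declare it *blank* with probability $\pi_b=pe^{a_2b}/(2M_b)\le1/2$. Otherwise, *plant* one of its keys, chosen uniformly. Under $\mathbb P$, the elements are picked independently and uniformly, except that in a copy with a planted key the pick is uniform outside that key. A design whose key is planted has risk $u_1\le v$. Every design of a blank block has risk $1-(1-u_1)(1-u_2)>\epsilon$.

Let $E$ be the event that, for every level $b$:

1. some non-blank block has a timer that survives the first $b$ scenarios;
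2. no unplanted key survives the first $b$ scenarios;
3. no timer survives the first $b+w$ scenarios.

Choose all timers and keys independently and uniformly at random. The probability that some element is picked twice within the first $J+w$ scenarios is $O(\Lambda J^3/D)=o(1)$. Timers and unplanted keys are independent of the scenarios. Each of them avoids $t\le J+w$ given distinct elements with probability

$$\prod_{j<t}\Big(1-\frac{u_iD}{D-j}\Big)\in\big[(1-o(1))e^{-a_it},\ e^{-a_it}\big].$$

Each block therefore meets condition 1 with probability at least $(1-e^{-1})/2-o(1)\ge1/4$, independently of the other blocks. So condition 1 fails with probability at most $(J+1)(3/4)^\Lambda=o(1)$.

Apart from repeated picks, condition 2 fails in a given block with probability at most $(\pi_bM_b+M_b-1)e^{-a_2b}\le2p$. Condition 3 fails there with probability at most $2e^{-a_1w}\le2p$. Since $(J+1)\Lambda p=o(1)$, we can fix the timers and keys so that $\Pr(E^c)=o(1)$. This fixes the program. By (O), on $E$ all solutions have risk at most $v$.

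*The bound.* Take any guaranteed stopping rule. Let $F$ be the event that $\tau\le J$ and that the returned design belongs to a block of level $b>\tau-w$ in which exactly one key survives at time $\tau$. This event is determined by the seed and the observed data, and it contains $E\cap\{\tau\le J\}$.

On $F$, the picks in the second copy of that block have likelihood $D^{-\tau}$ if the block is blank, and $M_b^{-1}((1-u_2)D)^{-\tau}$ otherwise. The posterior odds that it is blank are

$$\frac{\pi_bM_be^{-a_2\tau}}{1-\pi_b}\ge\frac p2\,e^{-a_2w}.$$

A design from a blank block is returned with probability at most $\beta$. Hence

$$\Pr(F)\le\beta\Big(1+\frac2p\,e^{a_2w}\Big)=\beta\cdot O\big((JB^3)^{(a_1+a_2)/a_1}\big)=o(1).$$

Lemma 1 concludes the proof. ■

### E. A moment-matching construction

In the previous constructions, poor solutions occur under the very distributions on which the scheme is slow. We now confine them, up to a negligible probability, to alternative distributions. Each alternative becomes distinguishable only after the solution has left the block concerned.

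*Lemma 2:* Let $\epsilon\le1/3$, $L\ge2$ and $\alpha\in(0,1/4]$. Let $J$ and $m$ be positive integers, with $m$ even. Put

$$\Lambda=\lceil\ln(8(J+1)/\alpha)\rceil,\qquad S=(J+1)\big((m+1)\Lambda+1\big),$$

and suppose that

$$S\big(e^{-m/(12L)}+(33L)^m\beta\big)\le\frac1{25},\qquad h\le\frac m{45\epsilon}.\tag{7}$$

Then there is a catalogue program on which, for every guaranteed scheme with budget $h$, some $\mathbb P$ has both of the following properties.

(i) $\mathbb P^\infty\{\tau\le J/(60\epsilon)\}<1/2$.

(ii) With probability at least $1-\alpha$, $V(x_n^*)\le\epsilon/L$ for all $n$, and $V(x_n^*)=0$ for all $n\ge(J+7L\ln(8S/\alpha))/\epsilon$. □

*Proof:* Each design will have a type $y\in[0,1]$. A scenario is *active* with probability $3\epsilon$. On an inactive scenario all designs pass. On an active one they pass independently, each with probability equal to its type. A design of type $y$ thus has risk $3\epsilon(1-y)$. In the definition of a candidate and in (O), we now count only active scenarios.

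*Step 1: two laws for the types.* Fix a level $b$ and a small $\zeta>0$. Consider the following $b+m+2$ points:

- the *good* types $y_i=1-\frac{m+i}{6Lm}$, $i=0,\dots,m$, whose risk is at most $\epsilon/L$;
- the *bad* type $1/2$, whose risk exceeds $\epsilon$;
- the *decoy* types $\zeta,2\zeta,\dots,b\zeta$.

On these points define $\sigma(y)=1/\prod_{y'\ne y}(y-y')$. By Lagrange interpolation,

$$\sum_y\sigma(y)Q(y)=0\quad\text{for every polynomial }Q\text{ of degree at most }b+m.\tag{8}$$

Every other point lies within $1/2$ of the bad type, so $|\sigma(1/2)|\ge2^{b+m+1}$. Put $\theta=1/(3(33L)^m)$. As $\zeta\to0$,

$$|\sigma(y_i)|\,y_i^b\ \longrightarrow\ \frac{(6Lm)^m}{(y_i-\frac12)\,i!\,(m-i)!}\le3(12eL)^m<\frac1\theta .$$

For a decoy $y$, only $b-1$ factors in the denominator of $\sigma(y)$ are of order $\zeta$, so $|\sigma(y)|y^b=O(\zeta)$. We can therefore fix $\zeta<1/(2J)$ such that, for all $b\le J$,

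$$\theta|\sigma(y_i)|\le y_i^{-b},\qquad\theta\sum_{y\text{ decoy}}|\sigma(y)|y^b\le e^{-\Lambda}.\tag{9}$$

Let $\mu_b$ put mass $\Lambda y_i^{-b}$ on each good type, mass $\theta|\sigma(y)|$ on each decoy, and no mass on $1/2$. Add mass at $0$ to round the total up to an integer $H_b$. None is added for $b=0$, where the total is $(m+1)\Lambda$. Define

$$\mu_b'=\mu_b+\theta\,\mathrm{sgn}(\sigma(1/2))\,\sigma.$$

By (9), $\mu_b'$ is nonnegative. By (8), it has the same moments as $\mu_b$ of orders $0,\dots,b+m$. Moreover,

$$\mu_b'(\{1/2\})\ge\theta\,2^{b+m+1},\qquad\int y^b\,d\mu_b\le\frac S{J+1}.\tag{10}$$

The catalogue has $H_b$ designs of level $b$. Under $\Pr$, their types are independent with law $\mu_b/H_b$. Under the alternative $\Pr_b$, this law is replaced by $\mu_b'/H_b$ at level $b$ only.

*Step 2: the risk under $\Pr$.* Let $E_1$ be the event that every level has a good candidate and no other candidate. The expected number of good candidates at each level is $(m+1)\Lambda$. Independence and (9) give

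$$\Pr(E_1^c)\le2(J+1)e^{-\Lambda}\le\alpha/4.$$

By (O), on $E_1$ all solutions have risk at most $\epsilon/L$.

All types are at most $1-1/(6L)$. By (10), for every integer $t\ge0$,

$$\Pr\{\text{for some }b,\text{ a design of level }b\text{ passes the first }b+t\text{ active scenarios}\}\le Se^{-t/(6L)}.\tag{11}$$

Let $J_1=J+\lceil6L\ln(8S/\alpha)\rceil\le J+7L\ln(8S/\alpha)$. By (11), only the last design is left after $J_1$ active scenarios, except with probability $\alpha/8$. By the Chernoff bound, the first $\lceil J_1/\epsilon\rceil$ scenarios contain fewer than $J_1$ active ones with probability at most $e^{-2J_1/3}\le\alpha/8$. Hence the event in (ii) fails with $\Pr$-probability at most $\alpha/2$.

*Step 3: a candidate can rarely be returned early.* Let $F_b$ be the event that the scheme halts after at most $b+m$ active scenarios and returns a candidate of level $b$. This event and the returned design are determined by the seed, the activity indicators, and the first $b+m$ active scenarios.

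These data have the same law under $\Pr$ and $\Pr_b$. Indeed, the records of different designs are independent, and at level $b$ a record with $s$ passes has probability

$$\frac1{H_b}\int y^s(1-y)^{b+m-s}\,d\mu_b=\frac1{H_b}\int y^s(1-y)^{b+m-s}\,d\mu_b'.$$

On $F_b$ the returned design has $s\ge b$. Under $\Pr_b$, its posterior probability of being bad is therefore

$$\frac{\mu_b'(\{1/2\})\,2^{-(b+m)}}{\int y^s(1-y)^{b+m-s}\,d\mu_b}\ge\frac{2\theta(J+1)}S,$$

by (10). The scheme is also guaranteed under $\Pr_b$, so $\Pr(F_b)=\Pr_b(F_b)\le\beta S/(2\theta(J+1))$. Summing over the levels gives

$$\sum_{b=0}^J\Pr(F_b)\le\tfrac32S(33L)^m\beta.\tag{12}$$

*Step 4: early halting implies some $F_b$.* Let $N=\lfloor J/(60\epsilon)\rfloor$, and consider three more events.

- $E_2$: for every $b$, no design of level $b$ passes the first $b+m/2$ active scenarios. By (11), $\Pr(E_2^c)\le Se^{-m/(12L)}$.
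- $E_3$: for each $j\le J$, fewer than $m/2$ of the $h$ scenarios following the $j$-th active one are active. By (7), $\Pr(E_3^c)\le J(6e\epsilon h/m)^{m/2}\le Je^{-m/2}\le Se^{-m/(12L)}$.
- $E_4$: at most $J$ of the first $N$ scenarios are active. By Markov's inequality, $\Pr(E_4^c)\le1/20$.

Suppose that $E_1,\dots,E_4$ hold and $\tau\le N$. By (O), the returned design is a candidate of some level $b$. By $E_2$, fewer than $b+m/2$ of the first $\hat n$ scenarios are active. By $E_3$, at most $m/2$ of the remaining $\tau-\hat n$ are active. So $F_b$ occurs. Combining this with (7) and (12),

$$\Pr\{\tau\le N\}\le\frac1{16}+\frac1{20}+\frac2{25}<\frac15.$$

Lemma 1 concludes the proof. ■

### F. Proof of Theorem 3

Apply Lemma 2 with $J=\lceil60\beta^{-\gamma_L}\rceil$, taking for $m$ the largest even integer not exceeding $B/(2\ln(33L))$. Then

$$S=O(B\beta^{-2\gamma_L}),\qquad(33L)^m\beta\le\beta^{1/2},\qquad e^{-m/(12L)}\le2\beta^{4\gamma_L}.$$

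Also, $m/45\ge B/(100\ln(33L))$ for small $\beta$. Thus (7) holds whenever $\beta$ is below a threshold that depends only on $L$, and the lemma gives the claim. ■

### G. Proof of Theorem 4

Throughout, $B$ is larger than a suitable absolute constant.

(a) Put $L=B/(300\ln k\ln B)$, so that $2\le L\le B$. Apply Lemma 2 with $h=0$, $\alpha=\beta$ and $J=\lfloor Lk/2\rfloor$, taking for $m$ the largest even integer not exceeding $B/(4\ln B)$.

We have $J+1\le k^2$ and $\Lambda\le2B$, so $S\le k^4$. Since $33L\le B^2$, we get $(33L)^m\beta\le e^{-B/2}\le k^{-5}$. Since $m\ge B/(5\ln B)$, we get $e^{-m/(12L)}\le k^{-5}$. Hence (7) holds. Moreover,

$$J+7L\ln(8S/\beta)\le Lk/2+8LB\le Lk.$$

By (ii), with probability at least $1-\beta$ the risk is at most $\epsilon/L\le k/n$ for $n\le Lk/\epsilon$, and is zero afterwards. So $\mathbb P$ has rate $k$, and (i) gives the bound.

(b) Split the scenarios into consecutive batches of lengths $\ell_i=\lceil\ln(2i^2/\beta)/\epsilon\rceil$. Stop at the end of the first batch during which the solution does not change. This rule is guaranteed because $\sum_i(1-\epsilon)^{\ell_i}\le\beta$.

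Let $I=\lceil8k/\ln k\rceil$. For $i\le2I$ we have $B/\epsilon\le\ell_i\le2B/\epsilon$. Except with probability $\beta$, batches $I+1,\dots,2I$ all start from a solution of risk at most $\epsilon\ln k/(8B)$. Such a solution survives its batch with conditional probability at least $k^{-1/2}$. Thus $\tau\le4IB/\epsilon$ with probability at least $1-\beta-e^{-I/\sqrt k}\ge1/2$.

(c) Use at most $\lfloor1/\beta\rfloor$ consecutive batches of length $h=\lceil16B/\epsilon\rceil$. At the end of a batch, return the solution computed just before it if that solution violates at most $\epsilon h/2$ of the batch's scenarios. A solution of risk above $\epsilon$ is accepted with probability at most $e^{-\epsilon h/8}\le\beta^2$, so the scheme is guaranteed.

The first batch starting after time $20k/\epsilon$ is among those allowed, and it ends by time $23k/\epsilon$. Except with probability $\beta$, it tests a solution of risk at most $\epsilon/20$. By Markov's inequality, such a solution is accepted with probability at least $9/10$. ■

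## V. Numerical example

Take $\epsilon=5\%$ and $v=2.5\%$, which give $\rho\approx0.494$ and $1/K(v,\epsilon)\approx125$. The table lists the leading terms in Theorem 1. The $o(1)$ corrections are omitted, so the entries indicate growth rates and are not bounds at these values of $\beta$.

| $\beta$ | critical validation budget $B/K(v,\epsilon)$ | cost without validation $\beta^{-\rho}$ |
|---|---|---|
| $10^{-6}$ | $1.7\cdot10^3$ | $9.2\cdot10^2$ |
| $10^{-9}$ | $2.6\cdot10^3$ | $2.8\cdot10^4$ |
| $10^{-12}$ | $3.5\cdot10^3$ | $8.4\cdot10^5$ |

Doubling the number of digits of confidence doubles the leading term when enough validation is allowed, and squares it when none is.

## VI. Conclusions

Under non-degeneracy, a scenario solution can be certified by the data that produced it at a cost logarithmic in $1/\beta$. We have shown that no termination condition extends this property to all convex programs. We have also determined the exact exponent of the worst-case trade-off between the validation budget and the total sample size.

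The lower bounds concern worst-case programs of large dimension. They do not cover schemes that alter the program or discard selected constraints. Two questions remain open: the exact exponent when $\alpha\le\beta$, which for $v=\epsilon/L$ and $h=0$ lies between $\gamma_L$ and $\rho$ under the assumptions of Theorem 3, and whether Theorems 3 and 4(a) hold in dimension polynomial in the sample size.
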